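# Sampling the Optimum: Approximation Schemes for Maximum Exposure and Densest k-Subgraph

Claude

*Autonomous unpublished manuscript*

## Abstract

Given points and disks in the plane, which $k$ disks should be deleted to uncover the most points? This *maximum exposure* problem has a polynomial-time approximation scheme (PTAS) for unit squares, but no constant-factor approximation was known for arbitrary disks or squares. The related *densest $k$-subgraph* problem has a PTAS on interval graphs and unit disk graphs, but only constant factors were known on chordal graphs and disk graphs. This paper gives a randomized PTAS in all of these cases. These problems have the same form as that of Mahloujifar et al. (2019), who measure concentration from samples; we sample the unknown optimal solution. The results extend to weighted pseudo-disks, to the minimum union problem, and to intersection graphs of segments, rectangles and balls. We also show that maximum exposure is hard to approximate for congruent balls in three dimensions.

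## 1 Introduction

Many selection problems ask for a large set with a small neighborhood. In maximum exposure, we delete $k$ ranges so as to uncover as many points as possible (Kumar et al., 2019). In minimum union, we choose a prescribed number of sets that together cover as few elements as possible (Chlamtáč et al., 2016). In densest $k$-subgraph, we choose $k$ vertices that span as many edges as possible. For general inputs, only polynomial approximation ratios are known, and the exponential time hypothesis rules out constant ones (Manurangsi, 2017).

This raises a natural question: *can these problems be solved almost optimally when the input comes from the plane?* The known schemes rely on a linear order or on a grid, so they need objects that are one-dimensional or of equal size. Disks of arbitrary radii and chordal graphs have remained open.

A problem of the same form arises in the study of adversarial examples. Mahloujifar et al. (2019) estimate the smallest measure of the expansion of a set of given measure. They restrict the search to sets built from $T$ balls or boxes. These sets and their expansions have small VC dimension, so a sample measures all of them at once. Their guarantee is statistical, and they search for the best set heuristically. We also use sampling and VC dimension, and obtain worst-case algorithms.

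**Contributions.** We treat the optimal solution as the distribution to be sampled. The sample size depends only on the accuracy, so an algorithm can try every sample. Once the expansion of the right sample has been paid for, almost every item of the optimum is cheap compared with the remaining budget. Minimum cuts and separators then finish the job (Section 3). This gives:

- a PTAS for weighted maximum exposure and minimum union with pseudo-disks, and with balls in minor-free graphs, with no violation of the constraint;
- a PTAS for densest $k$-subgraph on every class that excludes an induced minor and either has bounded VC dimension or excludes an induced biclique.

Section 4 lists the consequences and shows that the first result does not extend to three dimensions.

**Related Work.** Kumar et al. (2019) introduced maximum exposure. They gave a PTAS for translates of one rectangle and conditional hardness for translates of two. For arbitrary squares and disks, their guarantees are bicriteria and degrade polynomially with $k$. For minimum union with unit squares, Ran and Zhang (2022) gave a $4$-approximation that selects a $1/(1+\epsilon)$ fraction of the required squares. Both problems are solvable exactly on interval hypergraphs (Chlamtáč et al., 2016).

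Densest $k$-subgraph is NP-hard on chordal graphs (Corneil and Perl, 1984), where Liazi et al. (2008) gave a $3$-approximation. Chen et al. (2010) obtained a constant factor for disk graphs and a PTAS for unit disk graphs. Nonner (2016) gave a PTAS for interval graphs, and Alimi et al. (2026) treated convex bipartite graphs and more general objectives on interval graphs.

Several of our ingredients are known. Exhaustive sampling followed by linear programming is due to Arora et al. (1999). Barman (2015) applied a sampling argument of Maurey to dense subgraphs, and Feige and Mahdian (2006) combined VC sampling with minimum cuts to find balanced separators. Our rounding uses the density decomposition of Fujishige (1980), which Nagano et al. (2011) applied to size constraints, together with divisions in the style of Frederickson (1987). Deducing dense subgraphs from separators follows Fox and Pach (2010).

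**Notation.** For a function $w$ and a finite set $A$, let $w(A)=\sum_{p\in A}w(p)$, and let $\mathbf 1_A$ be the indicator vector of $A$. The input size is $n$, and $\epsilon\in(0,1/2]$. Running times are expected times, and the approximation guarantees always hold. The *density* of a graph with $s$ vertices and $e$ edges is $e/\binom s2$. A graph is *$\Delta$-degenerate* if every nonempty subgraph has a vertex of degree at most $\Delta$; its *degeneracy* is the least such $\Delta$. Its *VC dimension* is that of its vertex neighborhoods. An *induced minor* is obtained by deleting vertices and contracting edges. A *balanced separator* of an $m$-vertex graph is a set $Z$ whose complement splits into two parts, each of size at most $2m/3$, with no edge between them.

## 2 Exposure and Expansion

We state all three problems in one language.

**Definition 2.1 (Incidence System).** An incidence system consists of a finite set $P$ of *items* with rational weights $w(p)>0$, a finite set $V$ of *elements* with rational costs $c(v)\ge0$, and a set $N(p)\subseteq V$ for each item. The *expansion* of $A\subseteq P$ is $N(A)=\bigcup_{p\in A}N(p)$. We write $P_v=\{p: v\in N(p)\}$.

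Given $k\ge 0$ or $\alpha\in(0,w(P)]$, we want to solve

$$\underset{A\subseteq P}{\text{maximize}}\ \ w(A)\quad\text{subject to}\quad c(N(A))\le k, \tag{1}$$

$$\underset{A\subseteq P}{\text{minimize}}\ \ c(N(A))\quad\text{subject to}\quad w(A)\ge\alpha. \tag{2}$$

With points as items and ranges as elements, (1) is maximum exposure. With the roles exchanged, (2) is minimum union. The *edge system* of a graph has edges as items, their endpoints as elements, and unit weights and costs. For it, (1) is densest $k$-subgraph.

**Definition 2.2 (Supported System).** A system is *$h$-supported* if, for every $A\subseteq P$, there is a $K_h$-minor-free graph on $A$ in which every nonempty set $A\cap P_v$ induces a connected subgraph.

This property survives deleting items, deleting elements and duplicating elements. It also bounds the VC dimension of $\{P_v\}_{v\in V}$ by $h-1$, since the graph on a shattered set must be complete. Our algorithms never need to construct these graphs.

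A family of *pseudo-disks* consists of Jordan regions in general position whose boundaries cross pairwise at most twice. Disks form such a family, as do axis-parallel squares, after a small generic enlargement that changes no incidence.

**Theorem 2.3 (Raman and Ray, 2020).** *Let each of $A$ and $V$ be a finite set of points or a finite family of pseudo-disks in the plane. There is a planar graph on $A$ in which, for each $v\in V$, the members of $A$ that meet $v$ induce a connected subgraph.*

For graphs we use the following condition.

**Definition 2.4 (Separable Class).** A graph class closed under induced subgraphs is *separable* if there are constants $a>0$ and $\theta\in(0,1)$ such that, for all $\Delta\ge1$, a balanced separator of size at most $am(\Delta/m)^\theta$ can be found in polynomial time in each $\Delta$-degenerate member with $m$ vertices.

**Theorem 2.5 (Korhonen and Lokshtanov, 2024).** *Fix a graph $H$. In a graph with $e$ edges and no induced minor $H$, a balanced separator of size $O_H(\sqrt e)$ can be found in randomized polynomial time.*

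A separator can be verified, so this algorithm can be repeated until it succeeds. Since $e\le m\Delta$, the graphs with no induced minor $H$ form a separable class with $\theta=1/2$.

## 3 Method for Minimizing Expansion

A set with the best ratio of cost to weight can be found by minimum cuts. Two obstacles separate this fact from a solution of (1) or (2):

1. The best set may be far too large, and a subset of it may have a much worse ratio.
2. A single item may use most of the budget, so that the set cannot be cut into cheap pieces.

Sampling removes the second obstacle. The next definition describes what we need for the first.

**Definition 3.1 (Divisibility).** A system is *$(L,\delta)$-divisible* if, given $X\subseteq P$ and $U\subseteq V$, we can in polynomial time partition $X$ into groups $Y_1,\dots,Y_s$ such that

$$c(N(Y_i)\cap U)\le L\ \text{ for all } i,\qquad \sum_i c(N(Y_i)\cap U)\le(1+\delta)\,c(N(X)\cap U).$$

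Our first theorem says that the expansion of a small sample contains the heavily shared part of the expansion of a set. It is proved in Appendix A.1.

**Theorem 3.2 (Expansion of a Sample).** *Suppose $\{P_v\}_{v\in V}$ has VC dimension at most $d$, where $d\ge1$. For every $A\subseteq P$ and $\eta\in(0,1/2]$, there is $S\subseteq A$ of size $O(d\eta^{-1}\log\eta^{-1})$ with*

$$\sum_{p\in A}w(p)\,c\big(N(p)\setminus N(S)\big)\ \le\ \eta\,w(A)\,c\big(N(A)\setminus N(S)\big).$$

**Remark 3.3.** The right side involves the cost that *remains* after $N(S)$ is paid for. This matters because the sample may use nearly the whole budget while most of the weight depends on how the rest is spent. It is what allows us to respect the budget in (1) exactly.

The second theorem, proved in Appendix A.2, solves divisible systems.

**Theorem 3.4.** *In an $(L,\delta)$-divisible system, we can find in polynomial time*

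*(a) a feasible solution of (1) of weight at least $(1-\delta-L/k)\,\mathrm{OPT}$, if $k>0$;*

*(b) a feasible solution of (2) of cost at most $(1+\delta)\,\mathrm{OPT}+L$.*

### 3.1 Special Case of Supported Systems

We show that a supported system in which every item has $c(N(p))\le\Delta$ is $(O(\Delta/\delta^2),\delta)$-divisible. Guessing a sample makes $\Delta$ small, and Theorem 3.4 then gives our first main result. The proof is in Appendix A.3.

**Theorem 3.5.** *Fix $h$. On $h$-supported systems, problem (1) has a $(1-\epsilon)$-approximation in time $n^{O(\epsilon^{-4}\log(1/\epsilon))}$, and problem (2) has a $(1+\epsilon)$-approximation in time $n^{O(\epsilon^{-3})}$.*

### 3.2 Special Case of Densest $k$-Subgraph

Edge systems of graphs with large cliques are not supported, so they need another argument. If the degeneracy is much smaller than $k$, Theorem 3.4 applies directly. Otherwise the optimum has order $k^2$, and an additive approximation suffices. We obtain one from a sample that estimates degrees into the optimum (Appendix A.4).

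**Theorem 3.6.** *Let $\gamma\in(0,1)$. In any graph, we can find $k$ vertices spanning at least $\mathrm{OPT}-\gamma k^2$ edges*

*(a) in time $n^{O(d/\gamma^2)}$, if the VC dimension is at most $d$, where $d\ge1$;*

*(b) in time $n^{O((1+\Delta/k)/\gamma^2)}$, if the graph is $\Delta$-degenerate.*

Combining the two regimes gives our second main result, proved in Appendix A.5.

**Theorem 3.7.** *Fix a separable class. On its members, densest $k$-subgraph has*

*(a) a $(1-\epsilon)$-approximation in time $n^{O(d\epsilon^{-6-4/\theta})}$, if the VC dimension is at most $d$, where $d\ge1$;*

*(b) a PTAS, if there is no induced $K_{t,t}$ for some fixed $t\ge2$.*

## 4 Applications

Table 1 compares our results with the best earlier guarantees known to us.

**Table 1:** Approximation guarantees before and after this work.

| Problem | Input | Earlier guarantee | This work |
|---|---|---|---|
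| Maximum exposure | Disks or squares | Bicriteria, polynomial in $k$ (Kumar et al., 2019) | PTAS |
| Minimum union | Unit squares | Bicriteria, factor 4 (Ran and Zhang, 2022) | PTAS, for all pseudo-disks |
| Densest $k$-subgraph | Chordal graphs | Factor 3 (Liazi et al., 2008) | PTAS |
| Densest $k$-subgraph | Disk graphs | Constant factor (Chen et al., 2010) | PTAS |

### 4.1 Applications to Ranges

**Corollary 4.1.** *Problems (1) and (2) have a PTAS when*

*(a) each of $P$ and $V$ is a set of points or a family of pseudo-disks in the plane, and incidence means intersection;*

*(b) $P$ is a set of vertices and $V$ is a family of balls in a connected graph that has positive edge lengths and excludes a fixed minor.*

Part (a) follows from Theorems 2.3 and 3.5. For (b), a standard Voronoi argument gives the support. Given nonempty $A\subseteq P$, assign each vertex $u$ to its nearest member $f(u)\in A$, breaking ties by a fixed order. The cells are connected, so contracting them gives a minor on $A$. Suppose $p\in A$ lies in the ball of radius $r$ around $z$, and $u$ is on a shortest path from $p$ to $z$. Then

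$$\operatorname{dist}(z,f(u))\le \operatorname{dist}(z,u)+\operatorname{dist}(u,p)\le r.$$

The path therefore becomes a walk from $p$ to $f(z)$ that uses only members of the ball.

Taking one ball of a fixed radius around each point turns (2) into the concentration function of Mahloujifar et al. (2019). Thus that function has a PTAS for finite measures in the Euclidean plane and in minor-free metrics. The next theorem, proved in Appendix B, shows that dimension two is the limit for maximum exposure.

**Theorem 4.2.** *The edge system of every bipartite graph can be realized, in polynomial time, by points and congruent balls in $\mathbb R^3$. Hence, under the randomized exponential time hypothesis, maximum exposure for congruent balls in $\mathbb R^3$ has no polynomial-time constant-factor approximation.*

### 4.2 Applications to Graphs

**Corollary 4.3.** *Densest $k$-subgraph has a PTAS on chordal graphs, and on intersection graphs of disks, pseudo-disks, segments or rectangles in the plane. It has a PTAS on intersection graphs of balls in any fixed dimension, when the balls are given. On every class excluding an induced minor, it has a quasi-polynomial-time approximation scheme.*

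Chordal graphs have no induced minor $K_{2,2}$, so Theorem 3.7(b) applies. The planar classes consist of string graphs, which exclude the $1$-subdivision of $K_5$ as an induced minor (Lee, 2017). Their VC dimension is bounded: for pseudo-disks see Aronov et al. (2021), and in the other cases adjacency is semialgebraic of bounded complexity. No geometric representation is needed for these classes.

Ball graphs in $\mathbb R^D$, $D\ge2$, are also semialgebraic. If no point lies in more than $\kappa$ of $m$ balls, one can find $O(\kappa^{1/D}m^{1-1/D})$ balls whose removal leaves components with at most a fixed fraction, less than one, of the balls (Miller et al., 1997). In a $\Delta$-degenerate ball graph we may take $\kappa=\Delta+1$, and a bounded number of repetitions gives a balanced separator. The last claim of the corollary follows from Theorem 3.7(a), because every graph has VC dimension at most $\log_2 n$.

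## 5 Conclusion

A sample of bounded size captures the part of an optimal solution that separators cannot cut. This yields approximation schemes for maximum exposure and minimum union with pseudo-disks, and for densest $k$-subgraph on chordal graphs and the standard geometric intersection graphs. The exponents in our running times are large, and we have not optimized them. For general string graphs our scheme is only quasi-polynomial, and we leave open whether a PTAS exists.

## A Proofs of Theorems in Section 3

### A.1 Proof of Theorem 3.2

We use the net theorem (Haussler and Welzl, 1987; Blumer et al., 1989). For a family of VC dimension at most $d$ and a probability measure on a finite set, it gives $O(d\eta^{-1}\log\eta^{-1})$ points of the support that meet every member of measure at least $\eta$.

Assume $A\ne\emptyset$, and let $S$ be such a set for the measure on $A$ proportional to $w$. If $v\notin N(S)$, then $S$ misses $P_v$, so $w(A\cap P_v)<\eta\,w(A)$. Exchanging the order of summation,

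$$\sum_{p\in A}w(p)\,c(N(p)\setminus N(S))=\sum_{v\in N(A)\setminus N(S)}c(v)\,w(A\cap P_v)\le\eta\,w(A)\,c(N(A)\setminus N(S)).\qquad\blacksquare$$

### A.2 Proof of Theorem 3.4

**A convex lower bound.** Let $B_0=\emptyset$. While $B_{j-1}\neq P$, put $U_j=V\setminus N(B_{j-1})$ and choose a nonempty $X_j\subseteq P\setminus B_{j-1}$ minimizing

$$\pi_j=\frac{c(N(X_j)\cap U_j)}{w(X_j)}.$$

Then set $B_j=B_{j-1}\cup X_j$. For fixed $\pi$, minimizing $c(N(X)\cap U_j)-\pi w(X)$ is a minimum cut problem, so binary search finds $X_j$ in polynomial time.

The set $X_j\cup X_{j+1}$ was a candidate in round $j$, and its ratio is a weighted average of $\pi_j$ and $\pi_{j+1}$. Hence $\pi_j\le\pi_{j+1}$. Let $\Phi$ be the continuous function with $\Phi(0)=0$ and slope $\pi_j$ on $[w(B_{j-1}),w(B_j)]$. It is convex and nondecreasing.

For any $B\subseteq P$, the sets $N(B\cap X_j)\cap U_j$ are disjoint subsets of $N(B)$. By the choice of $\pi_j$,

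$$c(N(B))\ \ge\ \sum_j\pi_j\,w(B\cap X_j)\ \ge\ \Phi(w(B)). \tag{3}$$

The last step holds because $\Phi$ uses the smallest slopes first.

**A chain that follows the bound.** Divide each $X_j$ as in Definition 3.1, with $U=U_j$. Charge a group $Y\subseteq X_j$ the amount $c(N(Y)\cap U_j)$, and sort the groups of $X_j$ by increasing ratio of charge to weight. Every initial segment of this order has total charge at most $(1+\delta)\pi_j$ times its weight.

List the groups of $X_1$, then those of $X_2$, and so on. Let $A_i$ be the union of the first $i$ groups, with $A_0=\emptyset$. If the $i$th group lies in $X_j$, then $B_{j-1}\subseteq A_{i-1}$, so adding the group raises the cost by at most its charge. Therefore

$$c(N(A_i))\le(1+\delta)\,\Phi(w(A_i)),\qquad c(N(A_i))\le c(N(A_{i-1}))+L. \tag{4}$$

**Part (a).** Return the last $A_i$ of cost at most $k$. Let $B$ be optimal, and suppose $w(A_i)<w(B)$. Then $A_i\ne P$, so $c(N(A_i))>k-L$. By (4), convexity and (3),

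$$k-L<(1+\delta)\Phi(w(A_i))\le(1+\delta)\frac{w(A_i)}{w(B)}\Phi(w(B))\le(1+\delta)\frac{w(A_i)}{w(B)}\,k.$$

Thus $w(A_i)/w(B)\ge(1-L/k)/(1+\delta)\ge1-\delta-L/k$.

**Part (b).** Return the first $A_i$ of weight at least $\alpha$. By (3), $\Phi(w(A_{i-1}))\le\Phi(\alpha)\le\mathrm{OPT}$. By (4), the cost of $A_i$ is at most $(1+\delta)\mathrm{OPT}+L$. $\blacksquare$

### A.3 Proof of Theorem 3.5

We first turn separators into divisions.

**Lemma A.1.** *Consider a system with unit costs, and fix $a,\Delta>0$ and $\theta\in(0,1)$. Suppose that, for all $Y\subseteq P$ and $U\subseteq V$ with $m=|N(Y)\cap U|>0$, we can in polynomial time partition $N(Y)\cap U$ into $W_1,W_2,Z$ so that*

- *$|W_1|,|W_2|\le 2m/3$ and $|Z|\le am(\Delta/m)^\theta$;*
- *no $N(p)$ with $p\in Y$ meets both $W_1$ and $W_2$.*

*Then the system is $(C\Delta\delta^{-1/\theta},\delta)$-divisible for every $\delta\in(0,1]$, where $C$ depends only on $a$ and $\theta$.*

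*Proof.* Put

$$g(m)=m(\Delta/m)^\theta,\qquad b=\max\Big\{12a,\ \frac{2a}{(4/3)^\theta-1}\Big\},\qquad L=4\Delta(b/\delta)^{1/\theta}.$$

For $m\ge L/4$ we have $b\,g(m)\le\delta m$, and so $a\,g(m)\le m/12$.

Call $|N(Y)\cap U|$ the size of a group $Y$. Start with the single group $X$. While some group has size $m>L$, split it into the items $p$ for which $N(p)$ misses $W_2$ and the remaining items. The new sizes satisfy $m_i\le|W_i|+|Z|$, so

$$m_i\le 3m/4,\qquad m\le m_1+m_2\le m+a\,g(m),\qquad m_i\ge m/4.$$

Both new groups are nonempty, so there are fewer than $|X|$ splits.

We claim that a group of size $m\ge L/4$ ends in groups of total size at most $(1+\delta)m-b\,g(m)$. If $m\le L$, the total is $m$ and the claim holds. If $m>L$, then $m_1,m_2\ge L/4$ and $g(m_1)+g(m_2)\ge(4/3)^\theta g(m)$. By induction, the total is at most

$$(1+\delta)\big(m+a\,g(m)\big)-b(4/3)^\theta g(m)\le(1+\delta)m-b\,g(m).$$

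This proves the claim. If $X$ has size below $L/4$, it is not split at all. $\blacksquare$

**Lemma A.2.** *There is $C=C(h)\ge2$ such that, for $\Delta>0$ and $\delta\in(0,1]$, every $h$-supported system with $c(N(p))\le\Delta$ for all $p$ is $(C\Delta/\delta^2,\delta)$-divisible.*

*Proof.* First assume unit costs and $\Delta\ge2$. Let $\Gamma(Y,U)$ be the graph on $N(Y)\cap U$ in which two elements are adjacent if both lie in $N(p)$ for some $p\in Y$. Let $H$ be $K_h$ with every edge subdivided once.

*The graph $\Gamma(Y,U)$ has no induced minor $H$.* This observation is from Lee (2017). The graph is the intersection graph of the connected sets $Y\cap P_v$ in a $K_h$-minor-free graph on $Y$. Given an induced minor $H$, take the union of these sets over each branch set. We obtain pairwise disjoint connected sets $R_1,\dots,R_h$ and pairwise disjoint connected sets $R_{ij}$, where $R_{ij}$ meets $R_i$, $R_j$ and no other $R_l$. Paths from $R_i$ to $R_j$ inside $R_{ij}$ then give a $K_h$ minor, a contradiction.

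*If $\Gamma(Y,U)$ has $m$ vertices, it has $O_h(m\Delta)$ edges.* We use the sampling argument of Clarkson and Shor (1989). For $W\subseteq N(Y)\cap U$, let $D(W)$ be the graph on $W$ whose edges are the two-element sets of the form $N(p)\cap W$ with $p\in Y$. Every subgraph of $D(W)$ without isolated vertices equals $\Gamma(Y',W)$, where $Y'$ contains one witnessing item per edge. If $H$ were a minor of $D(W)$, it would be an induced minor of such a subgraph. So $D(W)$ has no minor $H$, and therefore has $O_h(|W|)$ edges (Mader, 1967).

Now put each element in $W$ independently with probability $1/\Delta$. Each edge of $\Gamma(Y,U)$ becomes an edge of $D(W)$ with probability at least $\Delta^{-2}(1-1/\Delta)^{\Delta}\ge\Delta^{-2}/4$. Since $\mathbb E|W|=m/\Delta$, the edge bound follows.

Theorem 2.5 now supplies balanced separators of size $O_h(\sqrt{m\Delta})$. For $p\in Y$, the set $N(p)\cap U$ is a clique, so it cannot meet both sides. Lemma A.1 with $\theta=1/2$ settles the case of unit costs.

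For general costs, we may assume $V=N(P)\neq\emptyset$. Let $r=|V|$, and replace each element $v$ by $\lceil r\,c(v)/\Delta\rceil\le r$ copies. The new system is $h$-supported, and each item is incident with at most $2r$ copies. Divide it with parameter $\delta/2$, and let $M=c(N(X)\cap U)$. In the original costs, each group costs $O_h(\Delta/\delta^2)$, and the total is at most $(1+\delta/2)(M+\Delta)$. This is at most $(1+\delta)M$ if $M\ge4\Delta/\delta$. If $M<4\Delta/\delta$, we use $X$ as the only group. $\blacksquare$

*Proof of Theorem 3.5.* For $S\subseteq P$ and $\Delta\ge0$, define the *residual system* by deleting the elements of $N(S)$ and keeping only the items in

$$P(S,\Delta)=\{p\in P: c(N(p)\setminus N(S))\le\Delta\}.$$

It is $h$-supported. Let $C$ be the constant of Lemma A.2.

**Problem (1).** Put $\delta=\epsilon/3$ and $\eta=\delta^4/C$. Let $T=O_h(\eta^{-1}\log\eta^{-1})$ be the sample size in Theorem 3.2. The algorithm tries every $S\subseteq P$ with $|S|\le T$ and $k_S:=k-c(N(S))\ge0$, and sets $\Delta=\delta^3k_S/C$.

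- If $k_S=0$, the candidate is $P(S,0)$.
- If $k_S>0$, the residual system is $(\delta k_S,\delta)$-divisible. The candidate is the output of Theorem 3.4(a) on it, with budget $k_S$.

Every candidate has original cost at most $c(N(S))+k_S=k$. We return the heaviest one.

Let $A$ be optimal, and take $S\subseteq A$ from Theorem 3.2. Then $c(N(A)\setminus N(S))\le k_S$. If $k_S=0$, then $A\subseteq P(S,0)$ and the candidate is optimal. Otherwise, Markov's inequality gives

$$w\big(A\setminus P(S,\Delta)\big)\le\frac{\eta\,w(A)\,k_S}{\Delta}=\delta\,w(A).$$

The set $A\cap P(S,\Delta)$ is feasible in the residual system. So the candidate has weight at least $(1-2\delta)(1-\delta)w(A)\ge(1-\epsilon)w(A)$. The running time is $n^{O(T)}$.

**Problem (2).** Put $\delta=\epsilon/2$. The algorithm tries every $S$ with $|S|\le C/\delta^3$, and every $\Delta$ of the form $c(N(p)\setminus N(S))$ for which $w(P(S,\Delta))\ge\alpha$. The candidate is $P(S,0)$ if $\Delta=0$, and otherwise the output of Theorem 3.4(b) on the residual system. We return the candidate of least original cost.

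Let $A$ be optimal. Starting from $S=\emptyset$, add an item $p\in A$ as long as one satisfies $c(N(p)\setminus N(S))>\delta^3\mathrm{OPT}/C$. Since $c(N(S))\le\mathrm{OPT}$, this stops within $C/\delta^3$ steps. Take $\Delta=\max_{p\in A}c(N(p)\setminus N(S))$. Then $A\subseteq P(S,\Delta)$ and $C\Delta/\delta^2\le\delta\,\mathrm{OPT}$. The corresponding candidate costs at most

$$c(N(S))+(1+\delta)\big(\mathrm{OPT}-c(N(S))\big)+\delta\,\mathrm{OPT}\le(1+\epsilon)\,\mathrm{OPT}.\qquad\blacksquare$$

### A.4 Proof of Theorem 3.6

If $k<1/\gamma$, we try all $k$-sets. Otherwise, let $K$ be optimal and let $Q=\{x\in[0,1]^V:\sum_vx_v=k\}$. Write $\|z\|_{(k)}$ for the sum of the $k$ largest values $|z_v|$. Then $|\langle z,x\rangle|\le\|z\|_{(k)}$ for $x\in Q$.

**Sampling.** We will choose a matrix $M$ for which $M+M^{\top}$ is the adjacency matrix. A vertex set $B$ then spans $\mathbf 1_B^\top M\mathbf 1_B$ edges. For a sequence $S=(s_1,\dots,s_T)$ of vertices, put $z_S=\frac kT\sum_iM\mathbf 1_{\{s_i\}}$. We claim that some $S\in K^T$ satisfies

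$$\|z_S-M\mathbf 1_K\|_{(k)}\le\gamma k^2/4. \tag{5}$$

For (a), let $M$ be half the adjacency matrix. By uniform convergence (Talagrand, 1994), some sample of $T=O(d/\gamma^2)$ points from the uniform measure on $K$ estimates the measure of every neighborhood within $\gamma/2$. Each coordinate of $z_S-M\mathbf 1_K$ then has absolute value at most $\gamma k/4$, which gives (5).

For (b), orient the edges with out-degrees at most $\Delta$, and let column $s$ of $M$ indicate the out-neighbors of $s$. For independent uniform $s_i\in K$,

$$\mathbb E\,z_S=M\mathbf 1_K,\qquad \mathbb E\|z_S-M\mathbf 1_K\|_2^2\le k^2\Delta/T.$$

Since $\|z\|_{(k)}\le\sqrt k\,\|z\|_2$, some $S$ satisfies (5) when $T=1+\lfloor16\Delta/(k\gamma^2)\rfloor$.

**Linear programming.** For each $S\in V^T$, solve

$$\underset{x\in Q}{\text{maximize}}\ \ \langle z_S,x\rangle\quad\text{subject to}\quad\|z_S-Mx\|_{(k)}\le\gamma k^2/4.$$

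This is a linear program, because $\|z\|_{(k)}=\min_{\tau\ge0}\big(k\tau+\sum_v(|z_v|-\tau)_+\big)$. If $S$ satisfies (5), then $\mathbf 1_K$ is feasible, and the solution $x$ obeys

$$x^\top Mx\ge\langle z_S,x\rangle-\gamma k^2/4\ge\langle z_S,\mathbf 1_K\rangle-\gamma k^2/4\ge\mathrm{OPT}-\gamma k^2/2.$$

**Rounding.** We use pipage rounding (Ageev and Sviridenko, 2004). The function $F(x)=x^\top Mx+\frac12\|x\|_2^2$ is convex in each direction $\mathbf 1_{\{u\}}-\mathbf 1_{\{v\}}$, since its quadratic coefficient there is $1-M_{uv}-M_{vu}\ge0$. A nonintegral point of $Q$ has at least two fractional coordinates. Moving along their direction makes one of them integral without lowering $F$. We end at a $k$-set that spans at least $x^\top Mx-k/2\ge\mathrm{OPT}-\gamma k^2$ edges. The algorithm returns the best set over all $S$. $\blacksquare$

### A.5 Proof of Theorem 3.7

Part (b) needs the following lemma.

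**Lemma A.3.** *For $t\ge2$ and $\rho,\delta\in(0,1)$, there is $\beta>0$ with this property. Every graph with $s\ge t/\beta$ vertices, at least $\rho s^2$ edges and no induced $K_{t,t}$ has a set of at least $\beta s$ vertices of density at least $1-\delta$.*

*Proof.* Let $\xi=\min\{\delta,t^{-2}\}$. By the theorem of Rödl (1986), there is $\beta_0\in(0,1]$ such that every $r$-vertex graph with no induced $K_{t,t}$ has a set of at least $\beta_0r$ vertices whose density is at most $\xi$ or at least $1-\xi$. Put $\sigma=\frac\rho2(\beta_0\rho/t)^t\le\rho$ and $\beta=\beta_0\sigma$.

Suppose the conclusion fails. Then every set $W$ of at least $\sigma s$ vertices contains at least $\beta_0|W|\ge t$ vertices of density at most $t^{-2}$. At least half of their $t$-subsets are independent. So $W$ contains at least $\frac12(\beta_0|W|/t)^t$ independent $t$-sets.

At least $\rho s$ vertices have degree at least $\rho s$. Applying the count to their neighborhoods gives at least $\sigma s^{t+1}$ pairs $(v,I)$, where $I$ is an independent $t$-set of neighbors of $v$. Some $I$ therefore has at least $\sigma s$ common neighbors. These contain an independent $t$-set, which forms an induced $K_{t,t}$ with $I$. This is a contradiction. $\blacksquare$

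*Proof of Theorem 3.7.* We may assume that $k\ge2$ and that the degeneracy $\Delta$ is at least $1$. Separators of induced subgraphs satisfy the hypothesis of Lemma A.1 for the edge system. So this system is $(C\Delta\delta^{-1/\theta},\delta)$-divisible for all $\delta\in(0,1]$, with a constant $C\ge1$.

**A dense subgraph.** Take a subgraph with minimum degree $\Delta$, say on $m$ vertices. It has at least $m\Delta/2$ edges. Divide these edges with $\delta=1$. Each group touches at most $C\Delta$ vertices, and these vertex counts sum to at most $2m$. By averaging, there is a set of $s$ vertices such that

$$\text{it spans at least } s\Delta/4\text{ edges},\qquad \Delta/2<s\le C\Delta. \tag{6}$$

The lower bound on $s$ follows from $\binom s2\ge s\Delta/4$.

From now on, let $\delta=\epsilon/2$ and $\eta=\delta^{1+1/\theta}/C$.

**The case $\Delta\le\eta k$.** The edge system is $(\delta k,\delta)$-divisible. Theorem 3.4(a) finds at least $(1-\epsilon)\mathrm{OPT}$ edges on at most $k$ vertices. We add arbitrary vertices to reach $k$.

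**The case $\Delta>\eta k$.** If $s\le k$, then (6) gives $\mathrm{OPT}\ge\Delta^2/8$. If $s>k$, a random $k$-subset of the set in (6) shows that

$$\mathrm{OPT}\ge\frac{s\Delta}4\cdot\frac{k(k-1)}{s(s-1)}\ge\frac{k^2}{8C}.$$

Either way, $\mathrm{OPT}\ge\eta^2k^2/8$. An additive error of $\gamma k^2$ with $\gamma=\epsilon\eta^2/8$ is therefore enough. Since $\gamma^{-2}=O(\epsilon^{-6-4/\theta})$, Theorem 3.6(a) proves part (a).

For part (b), take $\beta$ from Lemma A.3 with $\rho=1/(4C)$. If $\Delta\le2tk/\beta$, then Theorem 3.6(b) achieves error $\gamma k^2$ in polynomial time.

Suppose instead that $\Delta>2tk/\beta$, and put $k'=\lfloor\beta\Delta/2\rfloor\ge k$. The set in (6) has $s>t/\beta$ vertices and at least $\rho s^2$ edges. By Lemma A.3 and averaging, some $k'$ vertices have density at least $1-\delta$. Since $\Delta/k'\le4/\beta$, Theorem 3.6(b) with size $k'$ and error parameter $\delta/4$ runs in polynomial time. It returns $k'$ vertices of density at least $1-2\delta$. Deleting a vertex of minimum degree never lowers the density, so we can reduce this set to $k$ vertices spanning at least $(1-\epsilon)\binom k2\ge(1-\epsilon)\mathrm{OPT}$ edges. $\blacksquare$

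## B Proof of Theorem 4.2

Suppose each side of the bipartite graph has at most $m$ vertices, and let $\tau=1/(2m^2)$. Label the vertices of each side by distinct numbers in $\{\tau,2\tau,\dots,m\tau\}$. As in the classical examples of quadratic-size Delaunay triangulations, we place the centers on two skew arcs. For a left vertex $x$, a right vertex $y$ and an edge $(u,v)$, put

$$a_x=(2x,\,0,\,1-x^2),\qquad b_y=(0,\,2y,\,y^2-1),\qquad p_{uv}=(u,v,z),\quad z=\tfrac12(v^2-u^2).$$

Expanding the squares gives

$$\|p_{uv}-a_x\|^2=1+2(x-u)^2+(x^2+z)^2,\qquad\|p_{uv}-b_y\|^2=1+2(y-v)^2+(y^2-z)^2.$$

In each identity the last term is at most $\frac94m^4\tau^4<\tau^2$. Give every ball the radius $1+\tau^2/2$, whose square lies strictly between $1+\tau^2$ and $1+2\tau^2$. Then $p_{uv}$ lies in exactly the two balls centered at $a_u$ and $b_v$. This realizes the edge system.

Now take any instance of densest $k$-subgraph with $k\ge2$, and realize its bipartite double cover with budget $2k$. The best solution exposes at least $2\,\mathrm{OPT}$ points. Conversely, a solution exposing $q$ points projects to at most $2k$ vertices spanning at least $q/2$ edges. Deleting vertices of minimum degree until at most $k$ remain keeps at least a fraction $\binom k2/\binom{2k}2\ge1/6$ of these edges. A constant-factor approximation for maximum exposure would thus give one for densest $k$-subgraph on general graphs, which the hypothesis excludes (Manurangsi, 2017). $\blacksquare$
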